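# The Price of Extrapolation in Satisficing with Jointly Concave Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** A satisficer who predicts by regression often has to act under conditions unlike those in her data. We study how much of an attainable target this costs her. We assume a correctly specified linear regression with $S$ records, arbitrary non-stochastic factors of full rank, and bounded i.i.d. residuals of unknown distribution. The decision set is compact and convex, and the reward is Lipschitz and jointly concave in the decision and the outcome. This covers newsvendor problems and adaptive linear optimization with complete recourse and uncertain right-hand sides. At any prescribed factor value $y$, our procedure meets every attainable expected reward target, with high probability, to within order $S^{-1/2}+h(y)+h_{\max}$, up to factors polynomial in $\log S$ and the dimension of the outcome. Here $h(y)$ is the leverage of $y$, and $h_{\max}$ is the largest leverage in the data. No density, symmetry, margin or strong concavity is assumed. For a one-product newsvendor, the bound is minimax optimal up to logarithms for every design and every $y$ with $h(y)\ge h_{\max}$. In the same problem, empirical optimization with least squares residuals can lose order $\sqrt{h(y)}$.

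*Key words:* Satisficing, prescriptive analytics, extrapolation, leverage, minimax regret

## 1. Introduction

Regression lets a manager plan for a situation that has never occurred, such as a deeper promotion or a hotter summer. In the tradition of Simon (1955), she may simply want her expected reward to reach a target. If someone who knew the true model could reach it, how close can she come with the records at hand?

The usual approach adds the fitted residuals to the prediction and optimizes over the resulting scenarios (see, e.g., Ban et al. 2019, Kannan et al. 2022). Sim et al. (2021) extend the robust satisficing framework of Long et al. (2023) to this setting. They take the factors as given, the coefficients as uncertain, and the residual distribution as ambiguous. Their simulations show the largest gains when the new factors lie outside the historical range. Their model accepts baseline estimators other than least squares, but they do not determine which estimator to use or how much shortfall is unavoidable.

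The general guarantees of Kannan et al. (2022) are of first order in the prediction error. For least squares, this error scales as the square root of the leverage. Faster rates are known under margin conditions (Hu et al. 2022) and, asymptotically, under smoothness conditions (Elmachtoub et al. 2023). In smooth problems of fixed dimension, Lam (2021) shows that the usual modifications of empirical optimization give no first-order improvement. Other guarantees average over factors drawn like the historical ones (Ban and Rudin 2019), or concern robust satisficing under distribution shifts (Li et al. 2026).

In this paper, we show that for jointly concave Lipschitz rewards and bounded i.i.d. residuals, the price of extrapolation is the leverage itself rather than its square root. The result holds at a single prescribed factor value, for every full-rank design and every such residual distribution. To our knowledge, it is the first guarantee of this kind. We also prove matching lower bounds for a newsvendor problem.

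Least squares does not achieve this rate, and nonlinear estimators face a classical obstacle. With asymmetric residuals and many factors, their bias in a prescribed direction can exceed their standard error (Huber 1973, Mammen 1989). Coordinatewise results with many factors rely on further conditions (see, e.g., Lei et al. 2018). We remove the bias by pairing the records and re-estimating only the contrast within each pair. We then draw the coefficients from a Gibbs distribution, whose error concentrates in every direction with no explicit dependence on the number of factors. The loss is assembled from the reward function over several rounds.

Several ingredients have precedents. Exchangeability within pairs is used by Honoré (1992), and a related swap symmetry by Guan (2024). Gibbs distributions serve as estimators in Chernozhukov and Hong (2003). Gaussian smoothing with a shrinking covariance appears in Lattimore and György (2023), and determinant doubling in Abbasi-Yadkori et al. (2011).

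**Notation.** We write $[S]=\{1,\dots,S\}$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\|u\|_P^2=u^\top Pu$. The symbols $\preceq$ and $\otimes$ denote the semidefinite order and the Kronecker product. The letters $c,C$ denote positive universal constants that may change between occurrences.

## 2. The maximizer's benchmark

The data consist of $S\ge3$ records $(v_s,r_s)$, with factors $v_s\in\mathbb R^L$ and outcomes $r_s\in\mathbb R^N$. The decision maker observes new factors $y$, chooses $x\in\mathcal X\subseteq\mathbb R^D$, and earns $f(x,\tilde z)$. Put

$$\bar v=\frac1S\sum_{s\in[S]}v_s,\qquad V=\sum_{s\in[S]}(v_s-\bar v)(v_s-\bar v)^\top .$$

**Assumption 1 (Regression).** The design $v_1,\dots,v_S$ and the point $y$ are deterministic, and $V$ is invertible. For unknown $b^*$ and $W^*$,

$$r_s=b^*+W^*v_s+\epsilon_s,\qquad \tilde z=b^*+W^*y+\tilde\epsilon .$$

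The residuals $\epsilon_1,\dots,\epsilon_S,\tilde\epsilon$ are i.i.d., have mean zero, and have norm at most $B$. Their distribution is otherwise unknown.

**Assumption 2 (Reward).** The set $\mathcal X$ is compact and convex, with diameter at most $R$. The function $f$ is jointly concave on $\mathcal X\times\mathbb R^N$, and

$$|f(x,z)-f(x',z')|\le G\|x-x'\|+\Lambda\|z-z'\|.$$

The positive constants $B,R,G,\Lambda$ are known. The best expected reward and the regret of a decision are

$$Z^*=\max_{x\in\mathcal X}\mathbb E[f(x,\tilde z)],\qquad \operatorname{Reg}(x)=Z^*-\mathbb E[f(x,\tilde z)],$$

with expectations over $\tilde z$ only. A target $\tau$ is *attainable* if $\tau\le Z^*$. Thus the regret is the largest shortfall from an attainable target.

**Definition 1 (Leverage).** Let

$$h(v)=\frac1S+\|v-\bar v\|_{V^{-1}}^2,\qquad h_{\max}=\max_{s\in[S]}h(v_s),\qquad \bar h=\max\{h(y),h_{\max}\}.$$

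As is customary in regression diagnostics, we call $y$ an *extrapolation point* if $h(y)\ge h_{\max}$.

The historical leverages sum to $L+1$, so $\bar h\ge(L+1)/S$. The least squares prediction at $y$ is $\sum_s\alpha_sr_s$, where

$$\alpha_s=\frac1S+(v_s-\bar v)^\top V^{-1}(y-\bar v),\qquad \sum_s\alpha_s^2=h(y). \tag{1}$$

### Empirical optimization with least squares

Following Sim et al. (2021), a coefficient matrix $W$ converts record $s$ into the scenario

$$\hat\xi_s(W)=r_s+W(y-v_s).$$

The unobservable scenarios $\xi_s:=\hat\xi_s(W^*)$ are i.i.d. copies of $\tilde z$. The baseline model is

$$\max_{x\in\mathcal X}\ \frac1S\sum_{s\in[S]}f\big(x,\hat\xi_s(W^{\rm OLS})\big). \tag{2}$$

**Definition 2 (Reference newsvendor).** This is the problem with $N=D=B=1$, $\mathcal X=[-1,1]$, and

$$f(x,z)=2\min\{x,z\}-x=z-|x-z|.$$

Order and demand are measured from a nominal level.

**Proposition 1.** *In the reference newsvendor, there is a residual distribution with the following property. For every design and every $y$ with $C(L+1)/S\le h(y)\le1$, when $b^*=0$ and $W^*=0$, any optimal solution $\hat x$ of Problem (2) has $\mathbb E[\operatorname{Reg}(\hat x)]\ge c\sqrt{h(y)}$.*

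## 3. The satisficer's guarantee

Our main result removes the square root.

**Theorem 1 (Target attainment).** *Under Assumptions 1 and 2, the randomized procedure of Section 4 returns $\hat x\in\mathcal X$ such that, with probability at least $1-1/S$,*

$$\operatorname{Reg}(\hat x)\le C\left(GR\sqrt{\frac NS}\,\log S+\Lambda B\,N^4\,\bar h\,\log^3S\right). \tag{3}$$

*On this event, every attainable target is met to within the right-hand side of (3).*

The bound does not depend on $D$ or on the size of the coefficients. The design, including the number of factors, enters only through $\bar h$.

### Unavoidable shortfall

For a given design and a given $y$, let

$$\mathcal R^*=\inf_{\hat x}\ \sup\ \mathbb E[\operatorname{Reg}(\hat x)].$$

The infimum is over all possibly randomized procedures. The supremum is over all coefficients and residual distributions allowed by Assumption 1.

**Theorem 2 (Lower bounds).** *Consider the reference newsvendor.*

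1. *For every design and every $y$, $\mathcal R^*\ge c\min\{1,S^{-1/2}+h(y)\}$.*
2. *Suppose that the origin and the $L$ unit vectors each occur $m$ times in the design, so that $S=m(L+1)$ and $h_{\max}=1/m$. At $y=\bar v$, where $h(y)=1/S$, we have $\mathcal R^*\ge c\,h_{\max}/\log^{3/2}S$.*
3. *If the reward is replaced by $f(x,z)=xz$, then for every design and every $y$, $\mathcal R^*\ge c\min\{1,\sqrt{h(y)}\}$.*

Part 2 shows that $h_{\max}$ cannot be removed from (3). Part 3 shows that concavity in each argument separately does not suffice. Since the reference newsvendor's regret never exceeds 2, Theorem 1 and part 1 give the following characterization.

**Corollary 1 (Price of extrapolation).** *In the reference newsvendor, for every design and every extrapolation point $y$,*

$$c\min\{1,S^{-1/2}+h(y)\}\ \le\ \mathcal R^*\ \le\ C\log^3S\cdot\min\{1,S^{-1/2}+h(y)\}.$$

For example, let $h(y)=S^{-1/2}$, and let $h_{\max}$ be smaller by a large constant factor. Then $y$ lies about $S^{1/4}$ standard deviations from the center of the data. The least squares baseline can lose order $S^{-1/4}$ there. Our procedure loses order $S^{-1/2}$ up to logarithms, a loss that would be unavoidable even if all records had been collected at $y$.

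## 4. A paired satisficing procedure

Replacing $r_s$ by $r_s/B$ and $f(x,z)$ by $f(x,Bz)/(\Lambda B)$, we may assume that $B=\Lambda=1$. For a sufficiently large universal constant $C_0$, set

$$\ell=\log S,\quad K=\lceil2N\ell\rceil,\quad \rho^2=C_0NK\ell\bar h,\quad \beta=2\sqrt N\rho,\quad \kappa=1+1/N.$$

If $\rho>1/16$, the procedure returns a maximizer of $f(\cdot,\sum_s\alpha_sr_s)$. The rest of this section treats the case $\rho\le1/16$.

### Dividing the records

For a pair of records $p=(s,t)$, let $c_p=(v_s+v_t)/2$ and $a_p=(v_s-v_t)/2$.

**Proposition 2.** *If $\rho\le1/16$, there are sets of pairs $\mathcal A_k$ and sets of records $\mathcal D_k,\mathcal T_k$, $k\in[K]$, depending only on the factors, such that no record is used twice and*

$$V_k:=\sum_{p\in\mathcal A_k}a_pa_p^\top\succeq\frac{V}{256K},\qquad |\mathcal D_k|,|\mathcal T_k|\ge\frac S{8K}.$$

### Smoothing the reward

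For a convex 1-Lipschitz function $\varphi$ on $\mathbb R^N$ and $\Sigma\succ0$, let $\varphi^\Sigma(z)=\mathbb E[\varphi(z+\zeta)]$, where $\zeta\sim\mathcal N(0,\Sigma)$. This function is smooth, convex and 1-Lipschitz.

**Proposition 3.** *Let $\|u\|_{\Sigma^{-1}}^2\le1/N$ and $g\in\partial\varphi(0)$. For all $z,\theta\in\mathbb R^N$,*

$$\theta^\top\nabla^2\varphi^\Sigma(z)\,\theta\le\|\theta\|\,\|\theta\|_{\Sigma^{-1}}, \tag{4}$$

$$\nabla^2\varphi^\Sigma(z+u)\preceq e\,\nabla^2\varphi^{\kappa\Sigma}(z), \tag{5}$$

$$\varphi(u)-\varphi(0)-g^\top u\le e\operatorname{tr}\big(\kappa\Sigma\,\nabla^2\varphi^{\kappa\Sigma}(0)\big). \tag{6}$$

### Estimate, decide and test

Start with $P_1=I$ and $W_0=0$. In round $k=1,2,\dots$, put $\Sigma_k=\beta^2P_k^{-1}$ and perform three steps. We write $\varphi_j=-f(x_j,\cdot)$ for the loss of the decision from round $j$.

1. **Estimate.** Let $\psi_k=K^{-1}\sum_{j<k}\varphi_j^{\kappa^4\Sigma_j}$. Draw $W_k$ from the density proportional to $e^{-U_k(W)}$ on $\mathbb R^{N\times L}$, where

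$$\begin{aligned}U_k(W)=\sum_{p=(s,t)\in\mathcal A_k}\Big[&\tfrac12\big\|\tfrac12(r_s-r_t)-Wa_p\big\|^2+\psi_k\big(r_s+W_{k-1}(y-c_p)-Wa_p\big)\\&+\psi_k\big(r_t+W_{k-1}(y-c_p)+Wa_p\big)\Big].\end{aligned}$$

2. **Decide.** Make one pass of projected supergradient ascent through the functions $f(\cdot,\hat\xi_s(W_k))$, $s\in\mathcal D_k$. Use supergradients of norm at most $G$ and step size $R/(G\sqrt{|\mathcal D_k|})$. Let $x_k$ be the average of the points at which they were evaluated.

3. **Test.** Compute
$$\hat M_k=\frac1{|\mathcal T_k|}\sum_{s\in\mathcal T_k}\nabla^2\varphi_k^{\kappa^2\Sigma_k}\big(\hat\xi_s(W_k)\big).$$
If $\operatorname{tr}(P_k^{-1}\hat M_k)\le K$, return $x_k$. Otherwise, set $P_{k+1}=P_k+\hat M_k/K$ and continue.

The test asks whether the expected reward of $x_k$ is nearly affine over the remaining prediction uncertainty. If it is, joint concavity makes $x_k$ nearly optimal. If it is not, the curvature is informative about the coefficients, and the next round uses it. We will see that the procedure always stops within $K$ rounds.

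### Symmetry of the estimation error

The estimation step freezes the coefficients at each midpoint $c_p$. To see why, put $\Delta=W-W^*$ and $m_p=(W_{k-1}-W^*)(y-c_p)$. Then $U_k(W)=\sum_pg_p(\Delta a_p)$, where

$$g_p(d)=\tfrac12\big\|\tfrac12(\xi_s-\xi_t)-d\big\|^2+\psi_k(\xi_s+m_p-d)+\psi_k(\xi_t+m_p+d). \tag{7}$$

Exchanging the two residuals turns $g_p(d)$ into $g_p(-d)$, whatever the previous error $m_p$ may be. Hence the new error is symmetrically distributed, even when the residuals are skewed. The next result turns this symmetry into a bound in every direction.

**Theorem 3 (Directional concentration).** *Let $a_1,\dots,a_n\in\mathbb R^L$ satisfy $A:=\sum_pa_pa_p^\top\succ0$. Let $P\succeq I$ and $0<\gamma\le1$. Let $\Omega=-\Omega$ be a convex body in $\mathbb R^{N\times L}$ on which $\|\Delta a_p\|\le1/16$ for all $p$. Suppose that the smooth convex functions $g_p$ are 4-Lipschitz on $\{\|d\|\le1/16\}$, and that there are matrices $H_p$ with*

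$$\nabla^2g_p(\Delta a_p)\succeq H_p\quad\forall\Delta\in\Omega,\qquad \sum_p(a_pa_p^\top)\otimes H_p\succeq\gamma\,A\otimes P.$$

*Draw $\sigma$ uniformly from $\{-1,1\}^n$. Then draw $\Delta$ from the distribution $\nu_\sigma$ on $\Omega$ with density proportional to $\exp(-\sum_pg_p(\sigma_p\Delta a_p))$. For all $\theta$, $w$ and $t>0$,*

$$\mathbb P\big[|\theta^\top\Delta w|>t\,\|\theta\|_{P^{-1}}\|w\|_{A^{-1}}\big]\le4\exp(-\gamma^2t^2/2000).$$

## 5. Adaptive and robust satisficing problems

Consider the two-stage reward

$$f(x,z)=q_1^\top x+\max_w\{q_2^\top w:\ T_1x+T_2w\le t_0+T_0z\},$$

with complete recourse and finite value. The dual feasible set $\{\lambda\ge0:T_2^\top\lambda=q_2\}$ is then a nonempty polytope. Hence $f$ is a minimum of finitely many affine functions of $(x,z)$, and Theorem 1 applies on any compact convex $\mathcal X$. The number of dual vertices does not enter the bound.

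The theorem also provides robust satisficing decisions relative to the *true* distribution $\mathbb P^*$ of $\tilde z$. Let $\Delta_W$ be the type-1 Wasserstein distance for the $\ell_1$ norm.

**Corollary 2.** *Let Assumptions 1 and 2 hold, and let $\tilde z$ lie in a known compact box $\mathcal Z$. Fix a fragility level $\phi\ge0$. Suppose that some $x\in\mathcal X$ satisfies*

$$\tau-\mathbb E_{\mathbb P}[f(x,\tilde z)]\le\phi\,\Delta_W(\mathbb P,\mathbb P^*)\quad\text{for all distributions }\mathbb P\text{ on }\mathcal Z. \tag{8}$$

*Then the procedure, applied to a modified reward, returns a decision that with probability at least $1-1/S$ satisfies (8) with $\tau$ replaced by $\tau-\eta$. Here $\eta$ is the bound (3) with $\Lambda+\phi\sqrt N$ in place of $\Lambda$.*

*Proof.* For $z\in\mathcal Z$, put $f_\phi(x,z)=\min_{z'\in\mathcal Z}\{f(x,z')+\phi\|z'-z\|_1\}$. Condition (8) is equivalent to $\mathbb E_{\mathbb P^*}[f_\phi(x,\tilde z)]\ge\tau$. One implication follows by integrating over couplings, and the other by moving each $z$ to a minimizer.

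The minimand is concave on each sub-box obtained by cutting $\mathcal Z$ at $z$. Some minimizer therefore has each coordinate $z'_n$ equal to $z_n$ or to an endpoint. Thus $f_\phi$ is a minimum of $3^N$ functions, in each of which the transport cost is affine in $z$. These functions extend to jointly concave functions on $\mathcal X\times\mathbb R^N$ with Lipschitz constants $G$ and $\Lambda+\phi\sqrt N$. Apply Theorem 1 to their minimum. $\square$

Our results concern statistical rates. We have not optimized the constants or the power of $N$, and we do not analyze numerical approximations of the sampling and smoothing steps. As in the adaptive model of Sim et al. (2021), $y$ is given rather than optimized. The procedure nearly meets any attainable target, but does not certify that a given target is attainable.

## A. Lower bounds in a newsvendor problem

### Proof of Proposition 1

Let the residual equal $0$ with probability $3/4$, and $\pm1$ with probability $1/8$ each. Then $\operatorname{Reg}(x)=3|x|/4$ on $\mathcal X$.

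Let $Y=\sum_s\alpha_s\epsilon_s$, and let $u_s$ be the least squares fitted values. The scenarios in (2) are $Y+\epsilon_s-u_s$. Hence $|\hat x|=\min\{1,|Y+q|\}$ for some median $q$ of the numbers $\epsilon_s-u_s$.

We have $\mathbb E[Y^2]=h(y)/4$ and $\mathbb E[Y^4]\le h(y)^2/4$. The Paley–Zygmund inequality gives $\mathbb P[|Y|\ge\sqrt{h(y)}/4]\ge9/64$.

By Chebyshev's inequality, except with probability $12/S$, at most $3S/8$ of the $\epsilon_s$ are nonzero. In that case at least $S/8$ indices satisfy $|u_s|\ge|q|$, so $q^2\le8S^{-1}\sum_su_s^2$. Since $\mathbb E[\sum_su_s^2]=(L+1)/4$,

$$\mathbb E|\hat x|\ge\frac9{256}\sqrt{h(y)}-\sqrt{\frac{2(L+1)}S}-\frac{12}S\ge c\sqrt{h(y)}$$

when the constant in the hypothesis is large enough. $\square$

### Proof of Theorem 2

We use Le Cam's two-point bound. Suppose that two models give data distributions within total variation distance $1/2$, and that the two regrets of every decision sum to at least $\eta$. Integrating against the minimum of the two data distributions gives $\mathcal R^*\ge\eta/4$.

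*Part 1.* First take $W^*=0$ and outcomes in $\{-1/2,1/2\}$. Let $1/2$ have probability $(1\pm\delta)/2$, where $\delta=1/(4\sqrt S)$. The regrets sum to at least $\delta$. The Kullback–Leibler divergence between the samples is at most $3S\delta^2=3/16$. Pinsker's inequality then gives $\mathcal R^*\ge cS^{-1/2}$.

Next let the residual have density $p(u)=\cos^2(\pi u/2)$ on $[-1,1]$, and put $t=\min\{1,\sqrt{h(y)}\}/8$. Consider the two regression functions

$$v\mapsto\pm\frac t{h(y)}\Big(\frac1S+(v-\bar v)^\top V^{-1}(y-\bar v)\Big).$$

They equal $\pm t$ at $y$ and differ by $2t\alpha_s/h(y)$ at $v_s$. Since $\int((\sqrt p)')^2=\pi^2/4$, a shift of size $a$ changes $\sqrt p$ by at most $\pi|a|/2$ in $L^2$. Squared Hellinger distance is subadditive over products. By (1), it is at most $\pi^2t^2/h(y)\le\pi^2/64$ between the samples, so the total variation distance is below $1/2$.

Every decision is at distance at least $t$ from one of the two means. As $p\ge1/2$ on $[-1/2,1/2]$, its regret in that model is at least $t^2/2$. Hence $\mathcal R^*\ge c\min\{1,h(y)\}$.

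*Part 3.* In the last two models, the reward $xz$ has regrets $t(1\mp x)$, which sum to $2t$.

*Part 2.* By part 1, we may assume that $S$ is large and $m\le\sqrt S$. Put

$$\omega=\frac1{8\sqrt{\log S}},\qquad \delta=\frac\omega{\sqrt{(m+1)\log S}}.$$

Let $n_a$ be the density of $\mathcal N(0,a^2)$. Poisson summation gives

$$\Theta_a(u):=\delta\sum_{j\in\mathbb Z}n_a(u+j\delta)=1+2\sum_{j\ge1}e^{-2\pi^2j^2a^2/\delta^2}\cos(2\pi ju/\delta).$$

Thus $\Theta_a=1+O(S^{-19})$ uniformly for $a\ge\omega/\sqrt{m+1}$.

Let $Q_\pm$ be the distribution on $\pm\delta/4+\delta\mathbb Z$ with masses proportional to $n_\omega$. The design allows arbitrary locations for its $L+1$ groups. Draw these locations $\mu_i$ independently from $\mathcal N(0,\omega^2)$, and add i.i.d. noise from $Q_+$ or from $Q_-$.

Consider one group, with outcomes $r_1,\dots,r_m$. Use Lebesgue measure for $r_1$ and counting measure for the differences $r_j-r_1\in\delta\mathbb Z$. The group's density is proportional to

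$$\sum_{\mu\in r_1\mp\delta/4+\delta\mathbb Z}n_\omega(\mu)\prod_{j=1}^mn_\omega(r_j-\mu),$$

with the same constant for both signs. As a function of $\mu$, the summand is a multiple of a normal density with variance $\omega^2/(m+1)$. The likelihood ratio is therefore $1+O(S^{-19})$. Hence the full samples are at total variation distance $o(1)$.

Now condition $Q_\pm$ on $[-1/2,1/2]$. This removes mass $O(S^{-7})$ and changes each mean by $O(S^{-7})$, so the distance between the samples remains $o(1)$. Before conditioning, the means were $-\omega^2\Theta_\omega'(\pm\delta/4)/\Theta_\omega(\pm\delta/4)=O(S^{-18})$. Moving the noise mean into the intercept gives models that satisfy Assumption 1.

The outcome at $\bar v$ is $\bar\mu$ plus noise, where $\bar\mu$ averages the $\mu_i$. Note that $S^{-1/2}=o(\delta)$. Hence, with probability $1-o(1)$, the average outcome $\bar r$ satisfies $|\bar r-\bar\mu|\le\delta/8$, and also $|\bar\mu|\le1/2$.

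The test that reports $+$ when $\hat x>\bar r$ has average error probability at least $1/2-o(1)$. Suppose that it errs under $Q_+$ and that the two bounds above hold. Then $\hat x\le\bar\mu+\delta/8$. Comparing with the feasible decision $\bar\mu+\delta/4$ and using convexity,

$$\operatorname{Reg}(\hat x)\ge\frac\delta8\big(Q_+(0,\infty)-Q_+(-\infty,0)\big).$$

To bound the difference, pair the atoms $j\delta+\delta/4$ and $-(j\delta+3\delta/4)$ for $j\ge0$. Every pair contributes a nonnegative amount. At least $\omega/(4\delta)$ pairs have $\omega/2\le j\delta\le\omega$, and each contributes at least $c\delta^2/\omega^2$. The regret is thus at least $c\delta^2/\omega\ge c/(m\log^{3/2}S)$. The case of $Q_-$ is symmetric, and averaging over the sign and the locations completes the proof. $\square$

## B. Proof of the remaining results

We use the following published inequalities.

**(F1)** (Tropp 2012, Theorem 1.1.) Let $Q\succ0$, and let $X_i$ be independent $d\times d$ matrices with $0\preceq X_i\preceq Q/t$. Put $M=\sum_i\mathbb E[X_i]$. With probability at least $1-2de^{-t/8}$,

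$$\tfrac12(M-Q)\preceq\sum_iX_i\preceq2M+Q.$$

This form follows by adding $\lceil t\rceil$ deterministic summands $Q/\lceil t\rceil$ and conjugating by $(M+Q)^{-1/2}$.

**(F2)** (Mackey et al. 2014, Corollary 10.3.) Let $A_{ij}$, $i,j\in[n]$, be symmetric $d\times d$ matrices with sum zero and norms at most $a$. Put $v=\|\sum_{i,j}A_{ij}^2\|/n$. For a uniform random permutation $\pi$,

$$\mathbb P\Big[\lambda_{\max}\Big(\sum_iA_{i\pi(i)}\Big)\ge t\Big]\le d\exp\Big(\frac{-t^2}{12v+4\sqrt2\,at}\Big).$$

**(F3)** (Bobkov and Ledoux 2000.) Consider a density proportional to $e^{-U}$ on a convex body in a Euclidean space, where $U$ is $\gamma$-strongly convex. Every 1-Lipschitz function has variance at most $1/\gamma$. It deviates from its mean by more than $t$ with probability at most $2e^{-\gamma t^2/2}$.

**(F4)** (Boucheron et al. 2013, Theorem 5.3.) Let $\sigma^p$ denote $\sigma\in\{-1,1\}^n$ with sign $p$ reversed. Suppose that $\sum_p(\mu(\sigma^p)-\mu(\sigma))^2\le v$ for all $\sigma$. Under uniform signs, $\mathbb P[|\mu-\mathbb E\mu|>t]\le2e^{-t^2/v}$.

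**(F5)** (Pinelis 1994.) A sum of $n$ martingale differences in a Euclidean space, each of norm at most $a$, has norm exceeding $t$ with probability at most $2e^{-t^2/(2na^2)}$.

When $\rho\le1/16$, the inequality $\bar h\ge(L+1)/S$ gives

$$S\ge1/\bar h\ge256\,C_0NK\ell,\qquad NL\le S. \tag{9}$$

In particular, $N,K\le S$, and $S$ is large when $C_0$ is.

### Proof of Proposition 2

Let $u_s=V^{-1/2}(v_s-\bar v)$. Then $\sum_su_s=0$, $\sum_su_su_s^\top=I$ and $\|u_s\|^2\le\bar h$. The matrices $A_{st}=u_su_t^\top+u_tu_s^\top$ sum to zero, have norms at most $2\bar h$, and satisfy

$$A_{st}^2\preceq2\|u_t\|^2u_su_s^\top+2\|u_s\|^2u_tu_t^\top .$$

So (F2) applies with $v\le4\bar h$. Since $Le^{-1/(60\bar h)}<1$ by (9), some permutation $\pi$ satisfies

$$\sum_s(u_s-u_{\pi(s)})(u_s-u_{\pi(s)})^\top=2I-\sum_sA_{s\pi(s)}\succeq I.$$

Give each record an independent uniform label in $[K]\times[4]$. Let $\mathcal D_k$ and $\mathcal T_k$ consist of the records labeled $(k,3)$ and $(k,4)$. Put $(s,\pi(s))$ in $\mathcal A_k$ if $s$ is labeled $(k,1)$ and the label of $\pi(s)$ has second entry 2. No record is used twice.

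Each arc with $\pi(s)\ne s$ enters $\mathcal A_k$ with probability $1/(16K)$. Thus $\mathbb E[V^{-1/2}V_kV^{-1/2}]\succeq I/(64K)$.

These arcs form cycles, so they can be split into three classes of vertex-disjoint arcs. Within each class, the selections are independent. Apply (F1) to each class with $Q=I/(384K)$ and $t=1/(384K\bar h)$. Summing gives

$$V^{-1/2}V_kV^{-1/2}\succeq\frac12\Big(\frac1{64K}-\frac3{384K}\Big)I=\frac I{256K}.$$

The scalar Chernoff bound controls the sizes of $\mathcal D_k$ and $\mathcal T_k$. The total failure probability is at most $6KLe^{-t/8}+2Ke^{-S/(32K)}$, which is below 1 by (9). $\square$

### Proof of Proposition 3

Gaussian integration by parts gives

$$\theta^\top\nabla^2\varphi^\Sigma(z)\theta=\mathbb E\big[\theta^\top\nabla\varphi(z+\zeta)\cdot\theta^\top\Sigma^{-1}\zeta\big],$$

which implies (4).

Completing the square shows that the ratio of the density of $\mathcal N(u,\Sigma)$ to that of $\mathcal N(0,\kappa\Sigma)$ is at most

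$$\kappa^{N/2}\exp\Big(\frac{\|u\|_{\Sigma^{-1}}^2}{2(\kappa-1)}\Big)\le e. \tag{10}$$

Each second directional derivative of a convex function is a nonnegative measure. Integrating the two densities, translated by $z$, against it proves (5).

For (6), let $\varphi_0(u)=\varphi(u)-\varphi(0)-g^\top u\ge0$ and $\zeta'\sim\mathcal N(0,\kappa\Sigma)$. Jensen's inequality, (10), convexity and integration by parts give, in that order,

$$\varphi_0(u)\le\varphi_0^\Sigma(u)\le e\,\mathbb E[\varphi_0(\zeta')]\le e\,\mathbb E[\zeta'^\top\nabla\varphi_0(\zeta')]=e\operatorname{tr}\big(\kappa\Sigma\nabla^2\varphi^{\kappa\Sigma}(0)\big).\qquad\square$$

### Proof of Theorem 3

Equip $\mathbb R^{N\times L}$ with the Euclidean norm given by

$$\|E\|_\circ^2=\sum_p\|Ea_p\|_P^2=\operatorname{tr}(E^\top PEA).$$

By scaling, assume that $\|\theta\|_{P^{-1}}\|w\|_{A^{-1}}=1$. Then $J(\Delta)=\theta^\top\Delta w$ is 1-Lipschitz. Since $\Omega=-\Omega$, the potential of every $\nu_\sigma$ is $\gamma$-strongly convex on $\Omega$ in this norm.

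Let $\mu(\sigma)=\mathbb E_{\nu_\sigma}[J]$. Reversing all signs reflects $\nu_\sigma$ through the origin. Hence $\mu(-\sigma)=-\mu(\sigma)$ and $\mathbb E[\mu]=0$.

Fix $\sigma$. The density of $\nu_{\sigma^p}$ relative to $\nu_\sigma$ is

$$q_p=\frac{e^{\chi_p}}{\mathbb E_{\nu_\sigma}[e^{\chi_p}]},\qquad \chi_p(\Delta)=g_p(\sigma_p\Delta a_p)-g_p(-\sigma_p\Delta a_p).$$

On $\Omega$, the function $\chi_p$ is 8-Lipschitz in $\Delta a_p$ and satisfies $|\chi_p|\le1/2$. Therefore

$$|q_p(\Delta)-q_p(\Delta')|\le8e\,\|(\Delta-\Delta')a_p\|.$$

Let $\lambda\in\mathbb R^n$ be a unit vector. By the Cauchy–Schwarz inequality and $P\succeq I$, the function $\sum_p\lambda_pq_p$ is $8e$-Lipschitz in $\|\cdot\|_\circ$. We also have the identity $\mu(\sigma^p)-\mu(\sigma)=\operatorname{Cov}_{\nu_\sigma}(J,q_p)$. Applying the variance bound (F3) to both functions,

$$\sum_p\lambda_p\big(\mu(\sigma^p)-\mu(\sigma)\big)=\operatorname{Cov}_{\nu_\sigma}\Big(J,\sum_p\lambda_pq_p\Big)\le\frac{8e}\gamma .$$

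Maximizing over $\lambda$ shows that (F4) applies with $v=64e^2/\gamma^2$. Write $J=\mu(\sigma)+(J-\mu(\sigma))$, and use (F4) for the first term and (F3) for the second:

$$\mathbb P[|J|>t]\le2e^{-\gamma^2t^2/(256e^2)}+2e^{-\gamma t^2/8}\le4e^{-\gamma^2t^2/2000}.\qquad\square$$

### Proof of Theorem 1

We keep the normalization $B=\Lambda=1$.

Suppose first that $\rho>1/16$, so that $N^2\ell^2\bar h\ge c$. By (1) and the bounded differences inequality, $\|\sum_s\alpha_s\epsilon_s\|\le\sqrt{\bar h}\,(1+\sqrt{2\ell})$ with probability at least $1-1/S$. On this event, Lipschitz continuity gives

$$\operatorname{Reg}(\hat x)\le2+2\sqrt{\bar h}\,(1+\sqrt{2\ell})\le C(1+\ell\bar h)\le CN^2\ell^2\bar h,$$

which implies (3). From now on, let $\rho\le1/16$.

**Termination.** By (4) and $P_k\succeq I$, for all $i\ge0$ and all $z$,

$$\nabla^2\varphi_k^{\kappa^i\Sigma_k}(z)\preceq P_k/\beta,\qquad \big\|\nabla^2\varphi_k^{\kappa^i\Sigma_k}(z)\big\|\le\|P_k\|^{1/2}/\beta. \tag{11}$$

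Hence $\|P_{k+1}\|^{1/2}\le\|P_k\|^{1/2}+1/(2K\beta)$. Since $\beta\ge2/\sqrt S$,

$$\|P_k\|\le(1+\sqrt S/4)^2\le S\qquad\text{for }k\le K+1. \tag{12}$$

A failed test multiplies $\det P_k$ by at least $1+\operatorname{tr}(P_k^{-1}\hat M_k)/K>2$. Because $2^K>S^N$, the procedure stops within $K$ rounds.

**The induction.** Put $\Delta_k=W_k-W^*$, and define

$$\Omega_k=\Big\{\Delta:\ \max_{s\in[S]}\|\Delta(y-v_s)\|_{P_k}\le\rho\Big\},$$

$$M_k^{(i)}=\mathbb E_{\tilde z}\big[\nabla^2\varphi_k^{\kappa^i\Sigma_k}(\tilde z)\big],\qquad P_k^\circ=I+\frac1K\sum_{j<k}M_j^{(3)}.$$

The vectors $y-v_s$ span $\mathbb R^L$, so $\Omega_k$ is a symmetric convex body. The induction hypothesis at the start of round $k$ is

$$\Delta_{k-1}\in\Omega_{k-1}\ \text{ if }k\ge2,\qquad P_k\preceq2e(1+1/K)^{k-1}P_k^\circ. \tag{13}$$

It holds for $k=1$. Condition on a history that reaches round $k$ and satisfies (13). The residuals used in this round are independent of that history. Each of the next four steps fails with conditional probability at most $S^{-3}$ when $C_0$ is large enough.

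**Step 1: curvature of the estimation loss.** Let $\Delta\in\Omega_k$, $p=(s,t)\in\mathcal A_k$ and $j<k$. The vectors $a_p$ and $y-c_p$ are the half difference and the half sum of $y-v_t$ and $y-v_s$. Hence $\|\Delta a_p\|_{P_k}\le\rho$ and $\|m_p\|_{P_j}\le\rho$. It follows that

$$\|m_p-\Delta a_p\|_{\Sigma_j^{-1}}^2\le4\rho^2/\beta^2=1/N.$$

By (5) and (7),

$$\nabla^2g_p(\Delta a_p)\succeq\Gamma_p/e,\qquad \Gamma_p:=I+\frac1K\sum_{j<k}\nabla^2\varphi_j^{\kappa^3\Sigma_j}(\xi_s).$$

The matrices $\Gamma_p$ are independent, with mean $P_k^\circ\succeq P_k/(2e^2)$. By (11), $\Gamma_p\preceq(1+1/\beta)P_k\preceq P_k/\rho$. Also, $a_pa_p^\top\preceq\bar hV\preceq256K\bar hV_k$.

Apply (F1) to the matrices $(a_pa_p^\top)\otimes\Gamma_p$, with

$$Q=\frac{V_k\otimes P_k}{4e^2},\qquad t=\frac\rho{1024e^2K\bar h}\ge cC_0\ell,$$

where we used $\rho\ge\rho^2$. Their means sum to at least $2Q$. Thus, except with probability $S^{-3}$,

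$$\sum_p(a_pa_p^\top)\otimes(\Gamma_p/e)\succeq\gamma\,V_k\otimes P_k,\qquad\gamma=\frac1{8e^3}. \tag{14}$$

**Step 2: the new error lies in $\Omega_k$.** Introduce independent uniform signs $\sigma_p$, and exchange the residuals in pair $p$ when $\sigma_p=-1$. This preserves the distribution of the data. By (7), the estimation error for the exchanged data has the distribution $\bar\nu_\sigma$ with density proportional to $\exp(-\sum_pg_p(\sigma_p\Delta a_p))$ on the whole space. It therefore suffices to fix residuals satisfying (14) and show that

$$\mathbb E_\sigma[1-\bar\nu_\sigma(\Omega_k)]\le S^{-3}. \tag{15}$$

Since $\psi_k$ is 1-Lipschitz and $\|\xi_s-\xi_t\|\le2$, we have $\|\nabla g_p(d)-d\|\le3$. Thus Theorem 3 applies to the conditional distributions $\nu_\sigma=\bar\nu_\sigma(\,\cdot\mid\Omega_k)$. Use it with each column of $P_k^{1/2}$ as $\theta$, and with each $w=y-v_s$. These choices satisfy

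$$\|\theta\|_{P_k^{-1}}=1,\qquad\|w\|_{V_k^{-1}}^2\le1024K\bar h.$$

If $\Delta\notin\Omega_k/2$, then $|\theta^\top\Delta w|>\rho/(2\sqrt N)$ for one of these $NS$ choices. Therefore $\delta_\sigma:=1-\nu_\sigma(\Omega_k/2)$ satisfies

$$\mathbb E_\sigma[\delta_\sigma]\le4NSe^{-cC_0\ell}\le S^{-9}.$$

We now remove the conditioning. The function $\Psi(T)=\bar\nu_\sigma(T\Omega_k)$ is log-concave on $(0,\infty)$, because marginals of log-concave functions are log-concave (Prékopa 1973). Since $\Psi(1/2)/\Psi(1)=1-\delta_\sigma$, for $T\ge1$,

$$\Psi(1)\ge\Psi(T)(1-\delta_\sigma)^{2T}\ge\Psi(T)-2T\delta_\sigma. \tag{16}$$

A crude bound on $\Psi(T)$ is enough. Put $d_p=\sigma_p\Delta a_p$. Integration by parts under $\bar\nu_\sigma$ gives

$$NL=\mathbb E\sum_pd_p^\top\nabla g_p(d_p)\ge\mathbb E\sum_p\big(\tfrac12\|d_p\|^2-\tfrac92\big).$$

There are at most $S/2$ pairs, so (9) gives $\mathbb E\sum_p\|d_p\|^2\le7S$. By (12), for $C_0\ge1024$ and every $s$,

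$$\|\Delta(y-v_s)\|_{P_k}^2\le1024K\bar h\,S\sum_p\|d_p\|^2\le\rho^2S\sum_p\|d_p\|^2.$$

Markov's inequality yields $1-\Psi(T)\le7S^2/T^2$. Taking $T=S^3$ in (16) bounds the left side of (15) by $7S^{-4}+2S^{-6}\le S^{-3}$.

For the rest of the round, condition also on $W_k$, with $\Delta_k\in\Omega_k$. Put $u_s=\Delta_k(y-v_s)$. Then

$$\hat\xi_s(W_k)=\xi_s+u_s,\qquad\|2u_s\|_{\Sigma_k^{-1}}^2\le1/N. \tag{17}$$

**Step 3: regret of the candidate.** Let $F(x,u)=\mathbb E[f(x,\tilde z+u)]$, which is jointly concave. Number the records in $\mathcal D_k$ as $1,\dots,n$. Let $x^s$ be the iterates, $\lambda_s$ the supergradients used, and $\bar\lambda_s$ their conditional means given the earlier records. Then $\bar\lambda_s$ is a supergradient of $F(\cdot,u_s)$ at $x^s$. For every $x\in\mathcal X$,

$$\begin{aligned}\sum_s\big(F(x,u_s)-F(x^s,u_s)\big)\le{}&\sum_s\lambda_s^\top(x-x^s)+R\Big\|\sum_s(\bar\lambda_s-\lambda_s)\Big\|\\&+\sum_s(\bar\lambda_s-\lambda_s)^\top(x^1-x^s).\end{aligned}$$

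The first term is at most $GR\sqrt n$, by the regret bound for projected gradient methods (Zinkevich 2003). The other two do not depend on $x$. By (F5), they total at most $CGR\sqrt{n\ell}$, except with probability $S^{-3}$.

Let $\bar u=n^{-1}\sum_su_s$. Joint concavity gives $F(x_k,\bar u)\ge n^{-1}\sum_sF(x^s,u_s)$. Hence, simultaneously for all $x\in\mathcal X$,

$$F(x_k,\bar u)\ge\frac1n\sum_sF(x,u_s)-\eta_0,\qquad\eta_0=CGR\sqrt{K\ell/S}.$$

Take $x=(x^*+x_k)/2$, where $x^*$ attains $Z^*$. Joint concavity also gives $2F(x,u_s)\ge Z^*+F(x_k,2u_s)$. With $\Phi=-F(x_k,\cdot)$, we obtain

$$\operatorname{Reg}(x_k)\le2\eta_0+\Phi(0)-2\Phi(\bar u)+\frac1n\sum_s\Phi(2u_s).$$

The right-hand side is unchanged when an affine function is subtracted from $\Phi$. Subtract a supporting affine function at 0. The first $\Phi$ term then vanishes, the second is nonpositive, and (6) and (17) bound the third. Since $\nabla^2\Phi^{\kappa\Sigma_k}(0)=M_k^{(1)}$ and $\kappa\le2$,

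$$\operatorname{Reg}(x_k)\le2\eta_0+2e\beta^2\operatorname{tr}\big(P_k^{-1}M_k^{(1)}\big). \tag{18}$$

**Step 4: accuracy of the test.** Condition also on $x_k$, and let $\bar M$ be the conditional mean of $\hat M_k$. By (5) and (17),

$$M_k^{(1)}/e\preceq\bar M\preceq eM_k^{(3)}.$$

By (11), inequality (F1) applies to the summands of $\hat M_k$ with $Q=P_k$ and

$$t=\beta|\mathcal T_k|\ge\frac{\rho^2S}{4K}\ge\frac{C_0\ell}4 .$$

Except with probability $S^{-3}$, it gives

$$M_k^{(1)}\preceq e(2\hat M_k+P_k),\qquad\hat M_k\preceq2eM_k^{(3)}+P_k. \tag{19}$$

**Conclusion.** If the test fails, the second inequality in (19) gives

$$P_{k+1}\preceq(1+1/K)P_k+2eM_k^{(3)}/K.$$

Together with Step 2, this establishes (13) for round $k+1$.

If the test passes, the first inequality in (19) gives $\operatorname{tr}(P_k^{-1}M_k^{(1)})\le e(2K+N)\le3eK$. By (18),

$$\operatorname{Reg}(x_k)\le2\eta_0+6e^2\beta^2K\le C\big(GR\,\ell\sqrt{N/S}+N^4\ell^3\bar h\big).$$

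The probability that any of the four steps fails in any round is at most $4KS^{-3}\le1/S$. Undoing the normalization gives (3). $\square$
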